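# Global Convergence of the Graph Encoder Embedding from Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unsupervised graph encoder embedding starts from random labels and alternates between a one-hot embedding and k-means. We show that this iteration can fail forever on a three-community stochastic block model, even with exact k-means. We then show that a short randomized burn-in repairs it. With the burn-in, the iteration recovers every vertex label in a general block model with any fixed number of communities, under a mild nondegeneracy condition. The average degree $d$ may be polylogarithmic in the number of vertices $n$, any constant-factor k-means routine may be used, and the same graph is reused in every round. The burn-in takes about $\log n/\log d$ rounds, and this count is sharp when the communities have equal degrees. The proof establishes the dynamic cavity equation beyond the radius at which the graph is locally a tree.

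## 1 Introduction

Most large graphs come without vertex labels, and their communities must be inferred from the edges alone. The one-hot graph encoder embedding (GEE) of Shen, Wang and Priebe [1] represents a vertex by its normalized neighbor counts in each label class, at the cost of one pass over the edges. When no labels are available, [1] draws them at random and alternates the embedding with k-means. This works well in experiments [1], [2]. However, the limit theorems in [1] assume that the true labels are given, so they do not explain why.

The difficulty is that random labels have correlation of order $n^{-1/2}$ with the truth. This signal must survive many rounds of a discontinuous, data-dependent map applied to one fixed graph. The guarantees for pseudo-likelihood [3], Lloyd's algorithm [4], the projected power method [5] and variational EM [6] avoid the issue by assuming an informative start. Sarkar, Wang and Mukherjee [7] analyze variational inference from a random start, for two equal communities and degree $d\gg\sqrt n\log n$. The closest work in technique is by Goel and Sah [8], who follow an $n^{-1/2}$ bias through majority dynamics on Erdős–Rényi graphs using opinion histories and linear response. They treat boundedly many rounds, and hence degrees $d\ge n^{\varepsilon}$. We know of no convergence theorem for the unsupervised GEE at any degree.

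In this paper we prove that the iteration of [1] is not consistent in general, and that it becomes globally convergent when its early rounds are randomized. The result covers assortative and disassortative models, unequal community sizes, and polylogarithmic degrees, where the number of rounds is unbounded. It uses no spectral initialization and no sample splitting. Exact recovery by other algorithms is already known at degrees of order $\log n$ [9]; our contribution is to show that the encoder iteration finds the communities by itself. All proofs are in the Appendix.

## 2 Method

### The Plain Iteration

Let $\mathbf A$ be the adjacency matrix and $Y\in\{0,1,\ldots,L\}^n$ a label vector, where $0$ means unlabelled. If $n_k$ vertices have label $k$, the embedding $\mathbf Z=\operatorname{GEE}(\mathbf A,Y)$ has rows

$$\mathbf Z_i[k]=\frac1{n_k}\sum_{j:\,Y_j=k}\mathbf A(i,j),\qquad k=1,\ldots,L.$$

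A *k-means routine* returns $K$ centers whose sum-of-squares cost is at most $\alpha$ times the minimum, for a fixed $\alpha\ge1$. It labels each row by its nearest center. A *plain iteration* replaces $Y\in[K]^n$ by the k-means labels of $\operatorname{GEE}(\mathbf A,Y)$. The unsupervised algorithm of [1] repeats this step from uniformly random labels.

### Randomized Burn-in

Let $\hat d$ be the observed average degree, and put $\sigma=\hat d^{1/2}/(n\log n)$.

> **Algorithm 1: Encoder Embedding with Burn-in**
>
> **Require:** $\mathbf A$, the number of communities $K$, a small $\gamma>0$, and a number of rounds $T$.
>
> Set $L=2K$ and draw $Y^0_i$ independently and uniformly from $\{0,\ldots,L\}$.
>
> For $t=0,\ldots,T-1$:
> 1. Run k-means with $K$ centers on $\operatorname{GEE}(\mathbf A,Y^t)$.
> 2. Replace each center serving fewer than $\gamma n$ rows by the center serving the most.
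> 3. List each center twice. Add to each of the $L$ copies an independent uniform vector from $[-\sigma,\sigma]^L$.
> 4. Let $Y_i^{t+1}$ be the index of the copy nearest to row $i$. Independently with probability $\gamma$, reset it to a uniform element of $\{0,\ldots,L\}$.
>
> Let $\hat Y$ be the k-means labels of $\operatorname{GEE}(\mathbf A,Y^T)$.
>
> **Return** the result of $T$ plain iterations started from $\hat Y$.

Step 3 is the center-splitting step of Linde, Buzo and Gray [10]. The perturbation is smaller than the noise in the embedding by a factor $\log n$, and its effect is to cut each cluster by a random hyperplane. When $K=2$, the duplication can be omitted by taking $L=2$.

### Computational Cost

For a graph with $s$ edges, a round costs $O(nK^2+s)$ operations and one k-means call, as in [1]. Theorem 2 shows that $O(\log n/\log d)$ rounds suffice.

## 3 Theorems

### Stochastic Block Model

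Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric nonnegative $K\times K$ matrix $\mathbf B$. The vertices are divided into communities $V_1,\ldots,V_K$ with

$$\big||V_a|/n-\pi_a\big|\le n^{-1/2}\log n.$$

Labels drawn independently from $\pi$ satisfy this with high probability (whp), meaning with probability tending to one. Edges are independent, and distinct vertices in $V_a$ and $V_b$ are adjacent with probability $d\,\mathbf B(a,b)/n$.

Write $\mathbf P(a,b)=\mathbf B(a,b)\pi_b$ and $\mathbf P(a,I)=\sum_{b\in I}\mathbf P(a,b)$. Call the model *nondegenerate* if both of the following hold:

- $\mathbf B$ is invertible.
- Whenever $\mathbf P(a,[K])=\mathbf P(b,[K])$, we have $\mathbf P(a,I)\ne\mathbf P(b,I)$ for every $I\subset[K]$ containing $a$ but not $b$.

Every planted partition model with different within- and between-community probabilities is nondegenerate, for any $\pi$. Moreover, for any $\mathbf B$ and $\pi$, the matrix $\mathbf B+\lambda\mathbf I$ gives a nondegenerate model for all but finitely many $\lambda\ge0$. In particular, the expected degrees may all be equal.

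### Failure of the Plain Iteration

**Theorem 1.** *Let $K=3$, $\pi=(\frac14,\frac14,\frac12)$ and $\mathbf B=\operatorname{diag}(\delta,\delta,1)$, where $\delta>0$ is a sufficiently small constant. Suppose $\log^3n\le d\le n/\log^3n$. Run plain iterations with exact k-means from uniformly random labels. Then whp, after every iteration, all vertices of $V_1\cup V_2$ have the same label.*

This model is nondegenerate. The iteration fails because k-means gains more by splitting the noisy third community than by splitting the other two.

### Global Convergence

**Theorem 2.** *For every $K\ge2$ and $\varepsilon\in(0,1)$ there is $D=D(K,\varepsilon)$ with the following property. Fix a nondegenerate model, any $\alpha\ge1$, and any $0<\gamma<\min_a\pi_a/K$. Suppose*

$$\log^Dn\le d\le\frac n{\log^Dn},\qquad (1+\varepsilon)\frac{\log n}{\log d}+K+1\le T\le\frac{\log n}{\log\log n}.$$

*Then whp, up to a permutation of the labels:*

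1. *$\hat Y$ misclassifies $O(n/d)$ vertices;*
2. *Algorithm 1 returns the true communities, and further plain iterations preserve them.*

*For $K=2$ the same holds without duplicating the centers.*

The reset rate $\gamma$ may be arbitrarily small and does not affect $D$. The next result shows that the leading constant in the length of the burn-in is sharp.

**Theorem 3.** *In the setting of Theorem 2, suppose that all row sums of $\mathbf P$ are equal. Then whp, for every $t\le(1-\varepsilon)\log n/\log d$, the label frequencies of $Y^t$ in any two communities differ by at most $n^{-\varepsilon/3}$.*

### Outline of the Argument

The dynamic cavity equation [11], [12] describes label trajectories exactly on a tree. Here neighborhoods cease to be trees halfway through the burn-in. Nevertheless, changing one vertex alters only about $d^{t/2}$ labels at time $t$, although about $d^t$ vertices are within reach. We deduce that the equation holds on the actual graph with error roughly $d^{t/3}n^{-1/2}$, below the signal $d^{t/2}n^{-1/2}$. A change of measure removes all dependence on the k-means routine.

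Next we differentiate the equation. Convexity of the nearest-center rule shows that a small difference between communities grows by nearly $\sqrt d$ per round.

Finally, the groups of communities that are still unresolved can only split. As in color refinement (see [13]), they can stall only at an equitable partition, and the growth estimate rules out every such partition except the true one.

## 4 Conclusion

The unsupervised encoder embedding can be trapped, but after a randomized burn-in it recovers general block models from random labels at polylogarithmic degree. Two questions remain open. Our exponent $D$ is large, and we do not reach degrees of order $\log n$. Also, Theorem 1 shows that some modification is necessary, but not that the label resets are. We use the resets to keep enough vertices near the cluster boundaries.

# APPENDIX

## 5 Proofs

Throughout, put

$$\ell=\log n,\qquad \Lambda=\ell^{4L+1},\qquad \kappa=\frac{\gamma}{2L+2},\qquad \mathcal L=\{0,\ldots,L\}.$$

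Let $\tau(i)$ be the community of $i$ and $\partial i$ its neighborhood. Let $e(k)$ be the $k$th unit vector of $\mathbb R^L$, with $e(0)=0$. Positive constants $c,C$ may depend on $K,\mathbf B,\pi,\alpha,\gamma$, but not on $n,d,t$. We choose $D$ so that $d$ and $n/d$ exceed the fixed powers of $\Lambda$ required below; these powers depend only on $K$ and $\varepsilon$. Note that $C^T=n^{o(1)}$.

Besides standard concentration inequalities, we use three published results.

- **(F1)** [14, Theorem 5.2]. If a graph on at most $n$ vertices has independent edges with probabilities at most $d'/n$, and $d'\ge\log n$, then whp $\|\mathbf A-E\mathbf A\|\le C\sqrt{d'}$, with $C$ absolute.
- **(F2)** [15]. Let $\omega_j$ be independent centered vectors in a fixed dimension whose sum has identity covariance. On every convex set, the law of the sum differs from the standard Gaussian by at most $C\sum_jE|\omega_j|^3$.
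- **(F3)** [16]. A sum of independent Bernoulli variables with parameters at most $q$ is within total variation $q$ of the Poisson law with the same mean.

Let $\bar{\mathbf A}(i,j)=d\,\mathbf B(\tau(i),\tau(j))/n$. Let $\mathcal G$ be the event that $\|\mathbf A-\bar{\mathbf A}\|\le C\sqrt d$ and that every $|\partial i\cap V_a|$ is within $C\sqrt{d\ell}$ of its mean. It holds whp and implies $\hat d\asymp d$.

For a labelling $Y$, let $p_{gk}$ be the fraction of all vertices that lie in $V_g$ and have label $k$. Put $p_k=\max(\sum_gp_{gk},\kappa)$. For a count vector $N$, define

$$X(N,Y)[k]=\frac{N[k]}{\sqrt d\,p_k},\qquad m_a(Y)[k]=\frac{\sqrt d}{p_k}\sum_g\mathbf B(a,g)p_{gk}.$$

Write $N_i=\sum_{j\in\partial i}e(Y_j)$ and $X_i=X(N_i,Y)$. If every class has at least $\kappa n$ members, then $X_i=n\mathbf Z_i/\sqrt d$. We measure all centers in these units. Applying $\mathbf A-\bar{\mathbf A}$ to the class indicators shows that, on $\mathcal G$ and for every labelling,

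$$\sum_i|X_i-m_{\tau(i)}|^2\le Cn.\tag{1}$$

### 5.1 Proof of Theorem 1

In this subsection $L=3$, the $p_k$ are not truncated, and constants are absolute. Masses and costs are divided by $n$. Let $U=V_1\cup V_2$. For every labelling, $\langle p,X_i\rangle=\deg(i)/\sqrt d$ and $|p|\le1$. The following hold whp.

(i) Uniformly, $\deg(i)/d=\delta/4+o(1)$ on $U$ and $\deg(i)/d=1/2+o(1)$ on $V_3$.

(ii) No interval of length $c\sqrt d$ contains the degrees of more than $n/8$ vertices of $V_3$.

(iii) For the initial labelling, and for every labelling constant on $U$, the points $\{X_i:i\in U\}$ have diameter $o(\sqrt d)$ and satisfy $n^{-1}\sum_{i\in U}|X_i-m_1|^2\le C\delta$.

Item (i) and the diameter bound follow from Chernoff's inequality. Item (ii) follows from the central limit theorem and a second moment estimate, since two degrees share only one edge variable. For the rest of (iii), apply (F1) to the graph on $U$ with $d'=\delta d$. The classes meeting $U$ have $p_k\ge1/4$, and $|m_1-m_2|=O(\ell\sqrt{d/n})=o(1)$.

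It suffices to show that (i)–(iii) force an optimal clustering to keep $U$ together. Suppose it does not. Let cluster 1 contain the largest part $S$ of $U$, with mass $s\ge1/7$ and mean $\bar x$. Let cluster 2 contain another part $S'$, of mass $s'>0$. Denote the cluster masses by $w_j$ and the centroids by $\mathbf c_j$.

As in Hartigan's method [17], move $S$ to cluster 2 and recompute that centroid. Optimality gives

$$\frac{w_2}{w_2+s}|\bar x-\mathbf c_2|^2\ge|\bar x-\mathbf c_1|^2.$$

Hence $|\bar x-\mathbf c_2|-|\bar x-\mathbf c_1|\ge c|\mathbf c_1-\mathbf c_2|$. Each point of $S'$ is at least as close to $\mathbf c_2$ as to $\mathbf c_1$, so it lies at distance at least $c|\mathbf c_1-\mathbf c_2|/2$ from $\bar x$. By (iii),

$$|\mathbf c_1-\mathbf c_2|=o(\sqrt d),\qquad s'|\mathbf c_1-\mathbf c_2|^2\le C\delta.$$

The first bound shows that the average degrees of the two clusters differ by $o(d)$. By (i), their proportions of vertices from $U$ differ by $o(1)$, so $w_2\le8s'$. Merging the two clusters therefore costs at most $w_2|\mathbf c_1-\mathbf c_2|^2\le C\delta$.

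After the merge, some cluster $H$ contains $(1/4-o(1))n$ vertices of $V_3$. Let $\mathbf c$ be its centroid, and split $H$ by the sign of $\langle p,X_i-\mathbf c\rangle$. By Cauchy–Schwarz and (ii), this lowers the cost by at least

$$\Big(\frac1n\sum_{i\in H}|\langle p,X_i-\mathbf c\rangle|\Big)^2\ge c.$$

For small $\delta$ this contradicts optimality. ∎

### 5.2 Removing the k-means Routine

**Lemma 1.** *There is a constant $R\ge1$ such that, on $\mathcal G$ and when all classes have at least $\kappa n$ members, the following holds. Every $m_a$ is within $R$ of a center surviving Step 2, and every surviving center is within $R$ of some $m_a$. The same holds for the perturbed copies.*

*Proof.* By (1), the k-means cost is at most $Cn$. Hence any center serving at least $\gamma n/K$ vertices of $V_a$ is within $C$ of $m_a$. Every surviving center does so for some $a$. The center serving the most vertices of $V_a$ serves at least $|V_a|/K\ge\gamma n$ of them, so it survives. The perturbations have size $O(1/\ell)$. ∎

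A *rule* is an element $\theta=(a_k,o_k)_{k\le L}$ of $([K]\times[-R,R]^L)^L$. Given a labelling $Y$, it defines centers $\mathbf c_k=m_{a_k}(Y)+o_k$. Let $\varphi(N,Y,\theta)$ be the index of the center nearest to $X(N,Y)$, with ties going to the smallest index.

Let $\xi_i^t$ be independent reset variables, equal to $*$ with probability $1-\gamma$ and otherwise uniform on $\mathcal L$. Write $k\circ\xi=k$ if $\xi=*$, and $k\circ\xi=\xi$ otherwise. A sequence of rules defines the *driven process*

$$Y_i^{t+1}=\varphi(N_i^t,Y^t,\theta_t)\circ\xi_i^{t+1}.$$

We use two laws for the rules. Under $\mathbb P^*$ they are independent, uniform, and independent of $(\mathbf A,Y^0,\xi)$. Under $\mathbb P$ they are chosen by Algorithm 1: the index $a_k$ identifies the mean nearest to the $k$th copy before perturbation, and $o_k$ is the offset of the perturbed copy from that mean. If the hypotheses of Lemma 1 fail, we use a uniform rule instead. By (4) below, whp this never happens, so the process under $\mathbb P$ agrees whp with the algorithm.

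The perturbations are uniform on cubes of side $\asymp1/\ell$. Given $(\mathbf A,Y^0,\xi)$ and the earlier rules, $\theta_t$ therefore has density at most $(C\ell)^{L^2}\le\Lambda^L$ relative to the uniform law. For any event $\mathcal E$ determined by $(\mathbf A,Y^0,\xi,\theta_0,\ldots,\theta_t)$, it follows that

$$\mathbb P(\mathcal E)\le\Lambda^{L(t+1)}\,\mathbb P^*(\mathcal E).\tag{2}$$

**Lemma 2.** *Suppose $|N|\le Cd$, and that $Y,Y'$ differ at $h$ vertices. For a uniform rule $\theta$,*

$$\Pr\{\varphi(N,Y,\theta)\ne\varphi(N',Y',\theta)\}\le C\Big(\frac{|N-N'|}{\sqrt d}+\frac{\sqrt d\,h}{n}\Big).\tag{3}$$

*The right side also bounds the change in each vector $X(N,Y)-m_a(Y)$.*

*Proof.* The last assertion follows from $p_k\ge\kappa$. Call that bound $b$. If the nearest center changes, two of the original distances differ by at most $2b$. Given one of the two offsets, the other must then lie in a spherical shell of thickness $4b$. By convexity, the part of any sphere inside $[-R,R]^L$ has area at most the surface area of the cube. The probability is therefore $O(b)$. ∎

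### 5.3 The Cavity Equation

For a vertex $j$ and a word $z=(z_0,z_1,\ldots)$ over $\mathcal L$, let $Y[j,z]$ be the driven process in which $e(z_s)$ is added to the count vector of $j$ at each time $s$. It uses the same initial labels, rules and resets. Thus $j$ has one extra neighbor that follows $z$, and $z=0$ gives the original process.

For $y\in\mathcal L^{t+1}$, define

$$\nu_g^t(y|z)=\frac{\#\{j\in V_g:\ Y^s_j[j,z]=y_s\text{ for all }s\le t\}}{|V_g|},\qquad \mu_a^t=\sum_g\mathbf B(a,g)\frac{|V_g|}n\,\nu_g^t.$$

These kernels depend on $z$ only through $z_{<t}$. Summing over $y_t$ gives the kernels at time $t-1$. We set $\nu_g^{-1}=1$, so that $\mu_a^{-1}\in[c,C]$ is the total mass.

Under $\mathbb P$, whp, for all $g,y,z$ and $t\le T$,

$$\nu_g^t(y|z)\ge\kappa\,\nu_g^{t-1}(y_{<t}|z).\tag{4}$$

For $t=0$ this follows from the uniform initialization. For $t\ge1$, the set of vertices counted on the right is independent of the resets at time $t$. Inductively it has at least $\kappa^t|V_g|\ge\sqrt n$ members, and each is reset to $y_t$ with probability $2\kappa$. Chernoff's inequality and a union bound over $n^{o(1)}$ choices give (4). In particular, every class has at least $\kappa n$ members.

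**The star.** Hold the run fixed, and let $\mu$ be a convex combination of the $\mu_a$. For a word $z$, define a law $Q_z^\mu$ on a star with a Poisson number of leaves, of mean $d\mu^{-1}$. The root starts with a uniform label $x_0$. At time $s$, each leaf independently extends its word by $y_s$ with probability $\mu^s(y_{\le s}|x)/\mu^{s-1}(y_{<s}|x)$. Then, with a fresh reset variable,

$$N_s=\sum_{\rm leaves}e(y_s),\qquad X_s=X(N_s+e(z_s),Y^s),\qquad x_{s+1}=\varphi(N_s+e(z_s),Y^s,\theta_s)\circ\xi^{s+1}.$$

Let $\Omega_{s,k}$ be the Voronoi cells of the run at time $s$, with $\Omega_{s,0}=\emptyset$. Multiplying the transition probabilities shows that, for $x\in\mathcal L^{t+1}$ and any function $G$ of the leaf words up to time $t$,

$$E_z^\mu[1\{x_{\le t}=x\}\,G]=\mathsf E_x[\Phi_xG],\qquad \Phi_x=\frac1{L+1}\prod_{s<t}\Big((1-\gamma)1\{X_s\in\Omega_{s,x_{s+1}}\}+2\kappa\Big).\tag{5}$$

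Under $\mathsf E_x$, the numbers $M_y$ of leaves with word $y$ are independent Poisson variables with means $d\mu^t(y|x)$.

By (1), there is a constant $R_1$ such that three quarters of each community lie within $R_1$ of its mean. Fix a 1-Lipschitz function $\chi:\mathbb R^L\to[0,1]$ that equals one on the ball of radius $R_1$ and vanishes outside radius $R_1+1$. Put

$$\zeta_t=(\sqrt d/\Lambda^7)^t\,n^{-1/2}.$$

**Lemma 3.** *Under $\mathbb P$, whp, for all $t<T$, $a$, $z$ and $x\in\mathcal L^{t+2}$,*

$$|\nu_a^{t+1}(x|z)-Q_z^{\mu_a}(x)|\le\zeta_{t+1},\tag{6}$$

$$\Big|\frac1{|V_a|}\sum_{i\in V_a}\chi(X_i^t-m_a^t)-E_0^{\mu_a}\chi(X_t-m_a^t)\Big|\le\zeta_{t+1}.\tag{7}$$

*Proof.* We work under $\mathbb P^*$ until the last step. Fix $t,a,x,z$. Let $U_i$ indicate that $i$ follows $x$ in $Y[i,z]$. For a vertex set $H$ and a reset sequence $\xi$, put

$$\Psi(H,\xi)=\prod_{s=0}^t1\Big\{\varphi\Big(\sum_{j\in H}e(Y_j^s[j,x])+e(z_s),\,Y^s,\,\theta_s\Big)\circ\xi^{s+1}=x_{s+1}\Big\}.$$

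Let $F$ be its average over a fresh $\xi$ and a fresh $H$ that contains each $j$ independently with probability $d\,\mathbf B(a,\tau(j))/n$. The numbers of vertices of $H$ with each word are independent sums of Bernoulli variables. By (F3) and (5),

$$|F/(L+1)-Q_z^{\mu_a}(x)|\le C^{t+1}d/n.\tag{8}$$

*(i. Removing two vertices.)* Fix distinct $i,i'\in V_a$. Let $Y^\circ$ be the driven process in which both are held at label $0$. Define $Y^\circ[j,x]$, $\Psi^\circ$ and $F^\circ$ from it. These objects do not depend on the edges or resets at $i,i'$.

Let $\tilde Y$ be the process in which only $i$ is held, on the word $x$. Until $i$ first departs from $x$, the processes $Y[i,z]$ and $\tilde Y$ agree. Hence $U_i$ equals $1\{Y_i^0=x_0\}$ times the product defining $\Psi(\partial i,\xi_i)$, with $\tilde Y$ replacing both $Y[j,x]$ and $Y$.

For $j\notin\{i,i'\}$, consider any one of the four pairs

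$$(Y,Y^\circ),\qquad(\tilde Y,Y^\circ),\qquad(Y[j,x],Y^\circ[j,x]),\qquad(\tilde Y,Y^\circ[j,x]).$$

For the last pair, condition on $j\in\partial i$. Let $\mathbf A^\circ$ be the graph with the edges at $i,i'$ removed. Condition on it and assume that its degrees are at most $Cd$, which fails with probability $O(1/n)$.

For $v\notin\{i,i'\}$, let $q_s(v)$ be the probability over the rules that the two processes disagree at $v$ at time $s$. Then $q_0=0$. Since $\theta_s$ is independent of the labels at time $s$, Lemma 2 gives

$$q_{s+1}(v)\le\frac C{\sqrt d}\Big(\sum_w\mathbf A^\circ(v,w)q_s(w)+b(v)\Big)+\frac{C\sqrt d}n\Big(2+\sum_wq_s(w)\Big).$$

Here $b=1_{\partial i}+1_{\partial i'}$, except that for the last pair $j$ is removed from $\partial i$. Indeed, in that pair the extra neighbor of $j$ supplies exactly the contribution of $i$.

In all four cases, $b(v)$ has conditional mean at most $Cd/n$. Average over the edges at $i,i'$, and let $\bar q_s$ be the largest resulting mean of $q_s(v)$. We obtain

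$$\bar q_{s+1}\le C\sqrt d\,(\bar q_s+1/n),\qquad\text{so}\qquad \bar q_s\le(C\sqrt d)^s/n.$$

*(ii. Covariances.)* Compare the $s$th factors of $U_i$ and $\Psi^\circ(\partial i,\xi_i)$. By the fourth pair, their count vectors differ by at most $Cd(\bar q_s+1/n)$ in expectation, including the possible edge $ii'$. By the second pair, their labellings differ at no more than $n\bar q_s+2$ vertices in expectation. Also $|\partial i|\le Cd$ except with probability $O(1/n)$. Applying Lemma 2 and summing over $s\le t$ gives

$$E^*\big|U_i-1\{Y_i^0=x_0\}\Psi^\circ(\partial i,\xi_i)\big|\le(C\sqrt d)^{t+1}/n.$$

The same holds for $i'$. The first and third pairs give the same bound for $E^*|F-F^\circ|$.

Condition on $\mathbf A^\circ$, $Y^0$, the rules, and the resets away from $i,i'$. Then $\Psi^\circ(\partial i,\xi_i)$ and $\Psi^\circ(\partial i',\xi_{i'})$ are independent, and each has mean $F^\circ$. All the variables involved lie in $[0,1]$, so expanding the square yields

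$$E^*\big(\nu_a^{t+1}(x|z)-\nu_a^0(x_0)F\big)^2\le(C\sqrt d)^{t+1}/n.\tag{9}$$

*(iii. Returning to the algorithm.)* The difference in (9) exceeds $d^{(t+1)/3}n^{-1/2}$ with $\mathbb P^*$-probability at most $(Cd^{-1/6})^{t+1}$. There are at most $C^{t+1}$ choices of $a,x,z_{\le t}$. By (2), the total failure probability under $\mathbb P$ is at most

$$\sum_{t\ge0}(C\Lambda^Ld^{-1/6})^{t+1}=o(1).$$

Whp, each $\nu_a^0(x_0)$ is within $\ell n^{-1/2}$ of $1/(L+1)$. Together with (8), this proves (6), because for large $D$,

$$C^{t+1}\big(d^{(t+1)/3}n^{-1/2}+d/n+\ell n^{-1/2}\big)\le\zeta_{t+1}.$$

For (7), take $z=0$ and replace the last factor in each product by $\chi(X(N,Y)-m_a(Y))$, evaluated at the same count vector and labelling. The last assertion of Lemma 2 gives the same comparisons. Then sum over $x_{\le t}$. ∎

### 5.4 Linear Response

For a Gaussian law $\Gamma$, let $\partial_w\Gamma(\Omega)$ be the derivative of $\Gamma(\Omega)$ when its mean moves with velocity $w$.

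**Lemma 4.** *Let $(N,S)$ be a sum of between $cd$ and $Cd$ independent pairs $(N_j,S_j)\in\mathbb R^L\times\mathbb R$. Suppose $E|N_j|^3\le C$, $ES_j=0$, $E|S_j|^3\le C\rho^3$, and $\operatorname{Cov}N\succeq cd\,\mathbf I$. Let $\Gamma$ be Gaussian with the mean and covariance of $N$, and let $w=\operatorname{Cov}(N,S)$. Uniformly over convex sets $\Omega$,*

$$E[S\,1\{N\in\Omega\}]=\partial_w\Gamma(\Omega)+O(\rho d^{1/4}).$$

*Proof.* Assume $\rho>0$. Add an independent $\mathcal N(0,\rho^2)$ variable to each $S_j$, which changes neither side. Put $S'=S/(\rho\sqrt d)$. The covariance of $(N/\sqrt d,S')$ now lies between $c\mathbf I$ and $C\mathbf I$.

By (F2), the probabilities of $\{N\in\Omega,S'>s\}$ and $\{N\in\Omega,S'<-s\}$ are within $Cd^{-1/2}$ of their Gaussian values. Integrate over $0\le s\le d^{1/4}$, and bound the remaining integrals by Chebyshev's inequality. Thus $E[S'1\{N\in\Omega\}]$ is within $Cd^{-1/4}$ of its Gaussian value. For a Gaussian pair, $E[S|N]=w^\top(\operatorname{Cov}N)^{-1}(N-EN)$, which gives $\partial_w\Gamma(\Omega)$. ∎

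From now on, assume $\mathcal G$, (4), (6) and (7).

Call a partition $\mathcal P$ of $[K]$ *equitable* if $\mathbf P(a,I)=\mathbf P(b,I)$ for every block $I$ whenever $a,b$ share a block. We then write $a\sim b$. Fix an equitable partition with a non-singleton block, and define

$$\delta_t^{ab}(x)=\sum_y(\mu_a^t-\mu_b^t)(y|x)\,e(y_t).$$

We track the signal, its reaction to an extra neighbor, and the relative difference between whole kernels:

$$\Delta_t=\max_{a\sim b}|\delta_t^{ab}(0)|,\qquad r_t=\max_{a\sim b,\,x}|\delta_t^{ab}(x)-\delta_t^{ab}(0)|,\qquad \rho_t=\max_{a\sim b,\,x,y}\Big|\frac{\mu_a^t(y|x)}{\mu_b^t(y|x)}-1\Big|.$$

Set $\rho_{-1}=0$. Then $\rho_{t-1}\le\rho_t$ and $|\delta_t^{ab}(x)|\le C\rho_t$. Put

$$\eta_t=\sqrt d\,\big(\ell\rho_{t-1}+d^{-1/4}\rho_t\big).$$

Fix $a\sim b$ and $t<T$. For $u\in[0,1]$, let $Q_{u,z}$ be the star law with kernel $\mu_u=u\mu_a+(1-u)\mu_b$. Define $v(x)[k]=\sqrt d\,\delta_t^{ab}(x)[k]/p_k$, so that $v(0)=m_a^t-m_b^t$.

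The *past* consists of $x_{\le t}$ and the leaf words up to time $t-1$. For $t=0$ it consists of $x_0$ alone. Let $\Gamma$ be the Gaussian law with the conditional mean and covariance of $X(N_t,Y^t)$ given the past. If $t\ge1$ and the number of leaves is outside $[cd,Cd]$, an event of probability $e^{-cd}$, set $\Gamma=0$ instead.

By (4), each leaf takes each label with conditional probability at least $\kappa$. The covariance of a nonzero $\Gamma$ therefore lies between $c\mathbf I$ and $C\mathbf I$. As a function of the past, $\Gamma$ does not depend on $z$.

**Lemma 5.** *Uniformly over $u,z$, words $x\in\mathcal L^{t+1}$ and convex sets $\Omega$,*

$$\frac{\partial}{\partial u}Q_{u,z}(x_{\le t}=x,\ X_t\in\Omega)=E_{u,z}\big[1\{x_{\le t}=x\}\,\partial_{v(x)}\Gamma(\Omega)\big]+O(\eta_t)\,Q_{u,z}(x).\tag{10}$$

*Proof.* Let $h(y)=(\mu_a^t-\mu_b^t)(y|x)/\mu_u^t(y|x)$, so $|h|\le\rho_t$. Differentiating the Poisson weights in (5) shows that the left side equals

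$$\mathsf E_x[\Phi_x\,S\,1\{X_t\in\Omega\}],\qquad S=\sum_y\big(M_y-d\mu_u^t(y|x)\big)h(y).$$

Suppose $t\ge1$, and let $h_-$ and $S_-$ be the corresponding quantities at time $t-1$. Both $\Phi_x$ and $S_-$ are determined by the past, and

$$S-S_-=\sum_{\rm leaves}\big(h(y)-h_-(y_{<t})\big).$$

Given the past, these summands are independent, centered, and bounded by $2\rho_t$.

Let $w$ be the conditional covariance of $N_t$ and $S-S_-$. It is a sum over the leaves of a function of $y_{<t}$ bounded by $2\rho_t$. Its mean is

$$\mathsf E_xw=d\sum_y\mu_u^t(y|x)\big(h(y)-h_-(y_{<t})\big)e(y_t)=d\,\delta_t^{ab}(x)+O(d\rho_{t-1}).$$

Apply Bernstein's inequality for Poisson sums. Outside an event of probability $Ce^{-c\ell^2}$, there are between $cd$ and $Cd$ leaves, and

$$|S_-|\le\ell\sqrt d\,\rho_{t-1},\qquad w=d\,\delta_t^{ab}(x)+O(d\rho_{t-1}+\ell\sqrt d\,\rho_t).$$

Apply Lemma 4 conditionally on such a past and rescale. The extra term $e(z_t)$ translates $\Omega$ by $O(d^{-1/2})$, which changes the Gaussian derivative by $O(\rho_t)$. We obtain

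$$\mathsf E_x[S\,1\{X_t\in\Omega\}\mid\text{past}]=\partial_{v(x)}\Gamma(\Omega)+O(\eta_t).$$

Multiply by $\Phi_x$ and average. By Cauchy–Schwarz, the exceptional event contributes $O(\sqrt d\,\rho_te^{-c\ell^2})$. This is absorbed in the error, since $Q_{u,z}(x)\ge\kappa^{t+1}\ge1/n$.

For $t=0$, split each Poisson variable into $\lceil d\rceil$ independent, identically distributed parts. Lemma 4 then applies directly with $w=d\,\delta_0^{ab}$. ∎

### 5.5 Growth of the Signal

**Proposition 6.** *Fix a constant $M$, on which other constants may depend. Whp, the following holds for every equitable partition with a non-singleton block. First,*

$$\frac1{\ell\sqrt n}\le\Delta_0\le\frac{C\ell}{\sqrt n}.$$

*Second, if $t<T$ and $|m_a^s-m_b^s|\le M$ for all $a\sim b$ and $s\le t$, then*

$$\frac{\sqrt d}{\Lambda}\,\Delta_t\le\Delta_{t+1}\le C\sqrt d\,\Delta_t.\tag{11}$$

*Proof.* The first coordinate of $\delta_0^{ab}$ is

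$$\frac1n\sum_j\big(\mathbf B(a,\tau(j))-\mathbf B(b,\tau(j))\big)1\{Y_j^0=1\}.$$

For $a\ne b$ its variance is of order $1/n$, since the rows of $\mathbf B$ are distinct. By (F2), its absolute value is below $1/(\ell\sqrt n)$ with probability $O(1/\ell)$. Concentration of the initial labels and equitability give $\rho_0\le C\ell/\sqrt n$. This proves the first assertion.

The means at time $t$ are determined before the centers are perturbed. Hence, except with probability $O(T\ell^{-3})$, the perturbed centers satisfy

$$|\langle\mathbf c_k-\mathbf c_l,\,m_a^t-m_b^t\rangle|\ge\ell^{-4}|m_a^t-m_b^t|\qquad\text{for all }t<T,\ a,b,\ k\ne l.\tag{12}$$

The rest of the proof is deterministic given the run. We prove (11) by induction, together with

$$\rho_t\le\Lambda^2\Delta_t,\qquad r_t\le\Lambda^{-2}\Delta_t.\tag{13}$$

These hold at time $0$, where $r_0=0$. Assume (13) through time $t$ and (11) at all earlier times. Put $\beta=\sqrt d\,\Delta_t$, so that $\beta\le M$. The induction hypothesis gives $\rho_{t-1}\le\Lambda^3\Delta_t/\sqrt d$ and $\Delta_t\ge(\sqrt d/\Lambda)^t/(\ell\sqrt n)$. Consequently,

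$$\eta_t\le\Lambda^{-4}\beta,\qquad C^{t+1}\zeta_{t+1}+C\ell/\sqrt n\le\Lambda^{-4}\beta.\tag{14}$$

*(i. Relative differences.)* We have

$$Q_{u,z}(x,\ x_{t+1}=k)=(1-\gamma)\,Q_{u,z}(x,\ X_t\in\Omega_{t,k})+2\kappa\,Q_{u,z}(x).$$

Apply (10) to $\Omega_{t,k}$ and to $\mathbb R^L$. Since $|v(x)|\le C\beta$, the logarithm of this probability has derivative $O(\beta)$ in $u$. As $\beta\le M$, every word $x'\in\mathcal L^{t+2}$ satisfies

$$|Q_{1,z}(x')/Q_{0,z}(x')-1|\le C\beta.\tag{15}$$

*(ii. Reaction to an extra neighbor.)* Let $f_{u,z}[k]=Q_{u,z}(x_{t+1}=k)$ for $k\in[L]$. Summing (10) over $x$ gives

$$\frac{\partial}{\partial u}f_{u,z}[k]=(1-\gamma)\,E_{u,z}\,\partial_{v(x)}\Gamma(\Omega_{t,k})+O(\eta_t).\tag{16}$$

Couple the stars for $z$ and $0$ by using identical draws until their root labels first differ. A first difference at time $s+1$ requires $N_s$ to lie within distance one of one of at most $L^2$ fixed hyperplanes. By (4) and (F2), this has probability $O(d^{-1/2})$.

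The two laws of the past are therefore within total variation $C\ell/\sqrt d$. The integrand in (16) is a function of the past bounded by $C\beta$. Integrating in $u$ gives

$$|(f_{1,z}-f_{0,z})-(f_{1,0}-f_{0,0})|\le C\Lambda^{-4}\beta.\tag{17}$$

*(iii. A lower bound.)* Choose $a\sim b$ attaining $\Delta_t$, and put $v=v(0)$, so that $|v|\ge\beta$. Let $\lambda_k\in[L]$ be the rank of $\langle\mathbf c_k,v\rangle$ in increasing order. The ranks are distinct by (12).

Along a line in direction $v$, the rank of the nearest center can only increase. Let $F_{kl}$ be the common face of cells $k$ and $l$, and let $\psi$ be the density of $\Gamma$. The divergence theorem gives

$$\sum_k\lambda_k\,\partial_v\Gamma(\Omega_{t,k})=\sum_{k<l}|\lambda_k-\lambda_l|\,\frac{|\langle\mathbf c_k-\mathbf c_l,v\rangle|}{|\mathbf c_k-\mathbf c_l|}\int_{F_{kl}}\psi.\tag{18}$$

Every term on the right is nonnegative, so it suffices to bound one of them from below.

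By Lemma 1, choose $\mathbf c_k$ within $R$ of $m_a^t$, and let $\mathbf c_l$ be the other center nearest to it. Then $|\mathbf c_k-\mathbf c_l|\le C$, because the centers were duplicated. If instead $K=L=2$, this follows from Lemma 1 and $|m_1^t-m_2^t|\le M$. This is the only use of the duplication.

Let $o$ be the midpoint of $\mathbf c_k$ and $\mathbf c_l$. Every other center satisfies

$$|\mathbf c_j-o|^2-|\mathbf c_l-o|^2=\tfrac12\big(|\mathbf c_j-\mathbf c_k|^2+|\mathbf c_j-\mathbf c_l|^2-|\mathbf c_k-\mathbf c_l|^2\big)\ge\tfrac12|\mathbf c_j-\mathbf c_l|^2.$$

By (12), all centers are at least $\ell^{-4}$ apart. Thus $F_{kl}$ contains an $(L-1)$-dimensional disc of radius $\ell^{-4}/4$ around $o$. Using (12) again, (18) is at least $c\ell^{-4L}\beta$ whenever $\Gamma\ne0$ and its mean is within a constant distance of $m_a^t$.

We next show that this event has probability bounded below. Let $\Omega$ be the ball of radius $R_1+1$ around $m_a^t$. By (7) and (14), $Q_{1,0}(X_t\in\Omega)\ge1/2$. By (10), this probability has bounded derivative in $u$, so it is at least $1/4$ for $u\in[1-c,1]$. When $\Gamma\neq0$, the conditional covariance of $X_t$ is bounded. Chebyshev's inequality then shows that, for these $u$, the mean of $\Gamma$ is within $C$ of $m_a^t$ with probability at least $1/8$.

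Replace $v(x)$ by $v$ in (16), at a cost $O(\sqrt d\,r_t)$. Sum against $\lambda_k$ and integrate in $u$. By (13), (14) and (18),

$$|f_{1,0}-f_{0,0}|\ge c\ell^{-4L}\beta-C\Lambda^{-2}\beta.\tag{19}$$

*(iv. Closing the induction.)* By (6), the laws $Q_{1,z}$ and $Q_{0,z}$ approximate $\nu_a^{t+1}(\cdot|z)$ and $\nu_b^{t+1}(\cdot|z)$. Summing over words, or dividing by a word probability, multiplies the error by at most $C^{t+1}$. By (14), the bounds (15), (17) and (19) thus hold for the kernels $\nu^{t+1}$, with additional error $O(\Lambda^{-4}\beta)$.

It remains to pass from $\nu$ to $\mu$. Word by word,

$$\mu_a^{t+1}=\big(1+O(\ell/\sqrt n)\big)\sum_g\mathbf P(a,g)\,\nu_g^{t+1}.$$

For $a\sim b$, the two sums give the same total weight to each block, so the relative bound (15) is inherited.

For a function $\phi$ on $[K]$, put $\operatorname{osc}\phi=\max_{a\sim b}|\phi(a)-\phi(b)|$. The invertible matrix $\mathbf P$ preserves the block-constant functions, so it acts invertibly on the quotient by them. Hence $\operatorname{osc}(\mathbf P\phi)\asymp\operatorname{osc}\phi$, also for vector-valued $\phi$. Altogether,

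$$\Delta_{t+1}\ge\big(c\ell\Lambda^{-1}-C\Lambda^{-2}\big)\beta\ge\beta/\Lambda,\qquad \rho_{t+1}\le C\beta,\qquad r_{t+1}\le C\Lambda^{-4}\beta.$$

Since $\Delta_{t+1}\le C\rho_{t+1}$, these imply (11), and (13) at time $t+1$. ∎

### 5.6 Proof of Theorem 2

*(i. Groups only split.)* Let $\Theta\ge4R$ be a large constant. Join $a,b\in[K]$ when $|m_a^t-m_b^t|\le\Theta$, and let $\mathcal P_t$ be the partition into connected components. We claim that whp, for a constant $c_0>0$ and all $t<T$,

$$|m_a^{t+1}-m_b^{t+1}|\le c_0\sqrt d\quad\Longrightarrow\quad\mathbf P(a,I)=\mathbf P(b,I)\ \text{ for all }I\in\mathcal P_t.\tag{20}$$

Suppose $i\in V_g$ is nearest to a center $\mathbf c_k$ whose index $a_k$ lies outside the component of $g$. Lemma 1 gives $|X_i^t-m_g^t|\ge\Theta/2-R\ge\Theta/4$. By (1), there are at most $Cn/\Theta^2$ such vertices, with $C$ independent of $\Theta$.

For $I\in\mathcal P_t$, let $J=\{k:a_k\in I\}$. By Hoeffding's inequality for the resets, the fraction of $V_g$ with new label in $J$ is

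$$(1-\gamma)1\{g\in I\}+2\kappa|J|+O(\Theta^{-2})+o(1).$$

With the class fractions at time $t+1$, it follows that

$$\frac1{\sqrt d}\sum_{k\in J}p_k\,m_a^{t+1}[k]=(1-\gamma)\mathbf P(a,I)+2\kappa|J|\,\mathbf P(a,[K])+O(\Theta^{-2})+o(1).$$

The same sum over all $k\in[L]$ equals $(1-2\kappa)\mathbf P(a,[K])+o(1)$. The hypothesis of (20) therefore implies

$$|\mathbf P(a,I)-\mathbf P(b,I)|\le C(c_0+\Theta^{-2})+o(1).$$

The left side takes only finitely many values, so (20) holds for large $\Theta$ and small $c_0$.

The conclusion of (20) is an equivalence relation on $[K]$. By nondegeneracy, it forces $a,b$ into the same block of $\mathcal P_t$. Hence $\mathcal P_{t+1}$ refines $\mathcal P_t$. If the two partitions are equal, then $\mathcal P_t$ is equitable.

*(ii. All communities separate.)* Let $t_0=\lceil(1+\varepsilon)\log n/\log d\rceil$. For $d\ge\Lambda^{4/\varepsilon}$, we have $(\sqrt d/\Lambda)^{t_0}\ge\sqrt n$. There are at most $K-1$ strict refinements, so $\mathcal P_t=\mathcal P_{t+1}$ for some $t\in[t_0,t_0+K-1]$. This partition is equitable, and $t<T$.

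Suppose it has a non-singleton block. Any two members of a block share a component at every time $s\le t$, so $|m_a^s-m_b^s|\le K\Theta$. Proposition 6 with $M=K\Theta$ gives

$$K\Theta\ge\sqrt d\,\Delta_t\ge\frac{\sqrt d\,(\sqrt d/\Lambda)^t}{\ell\sqrt n}\ge\frac{\sqrt d}{\ell},$$

a contradiction. Thus $\mathcal P_{T-1}$ consists of singletons. By (20), the means $m_a^T$ are more than $c_0\sqrt d$ apart.

By Lemma 1, each mean has its own k-means center within distance $R$. A misclassified vertex must then have $|X_i^T-m_{\tau(i)}^T|\ge c\sqrt d$. By (1), there are $O(n/d)$ such vertices, which proves the first assertion.

*(iii. Exact recovery.)* We finish with a standard contraction argument, as in [4], [5]. Consider labels in $[K]$ with $h=o(n)$ errors after alignment. Let $\mathbf H$ and $\mathbf H^*$ be the one-hot matrices of these labels and of the truth.

The means $m_a=\sqrt d\,(\mathbf B(a,\cdot)+o(1))$ are at least $c\sqrt d$ apart, and each again has its own center within constant distance. A vertex misclassified by the next plain iteration therefore satisfies $|((\mathbf A-\bar{\mathbf A})\mathbf H)_i|\ge cd$. On $\mathcal G$,

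$$\max_i|((\mathbf A-\bar{\mathbf A})\mathbf H^*)_i|=o(d),\qquad\|(\mathbf A-\bar{\mathbf A})(\mathbf H-\mathbf H^*)\|_F^2\le Cdh.$$

The next labelling thus has at most $Ch/d$ errors. Since $n(C/d)^T<1$, no errors remain after $T$ plain iterations. The case $h=0$ shows that further iterations preserve the truth. ∎

### 5.7 Proof of Theorem 3

When the row sums of $\mathbf P$ are equal, the partition with one block is equitable. Apply Proposition 6 with $M=1$. We show by induction that, for $t\le(1-\varepsilon)\log n/\log d$,

$$\Delta_t\le C^{t+1}d^{t/2}\,\ell/\sqrt n\le n^{-\varepsilon/2+o(1)}.$$

Indeed, the first inequality at all times $s<t$ gives $|m_a^s-m_b^s|\le\sqrt d\,\Delta_s/\kappa=o(1)$, so (11) applies at time $t-1$.

Finally, $\operatorname{osc}\phi\le C\operatorname{osc}(\mathbf P\phi)$. The label frequencies in any two communities therefore differ by at most $C(\Delta_t+\ell/\sqrt n)\le n^{-\varepsilon/3}$. ∎
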